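# Bits, Passes and Optimal Inference in Contextual Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AMP–BP algorithm of Duranthon and Zdeborová for the contextual stochastic block model (CSBM) keeps a $P\times N$ feature matrix in memory and sweeps through it a constant number of times. We ask how close to the Bayes risk any algorithm can come with such resources, when memory is counted in bits. We consider the sparse CSBM with two balanced groups and a positive fraction of revealed labels, with all parameters fixed as $N,P\to\infty$ proportionally.

If two parties each hold half of the features and exchange $R$ messages totalling $T$ bits per matrix entry, we prove that the smallest excess mean squared error on the labels is $\exp(-\Theta(R(1+T)))$. For $K$ passes over the rows of the matrix with $b$ bits of memory per entry, it lies between $\exp(-O(K+bK^2))$ and $\exp(-\Omega(K+bK))$. The latter is the right order if all but $o(NP)$ bits are frozen after the first pass. For one pass we prove that the test overlap also falls short of optimal, by at least $\exp(-O(1+b))$. The lower bounds allow unlimited computation and arbitrarily large constants $b$ and $T$.

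## 1 Introduction

The CSBM [2] describes a sparse graph and high-dimensional node features that depend on the same hidden groups. Duranthon and Zdeborová [1] derive a message-passing algorithm, AMP–BP, for its semi-supervised version. They conjecture that it is Bayes-optimal and propose it as a baseline for graph neural networks. They also describe its cost: $O(NP)$ time and memory, which they regard as minimal because the feature matrix must be read, and empirically about ten iterations.

The size of the input does not by itself give a lower bound on memory. One iteration of AMP–BP can be carried out in one pass over the rows of the matrix while keeping only $O(N)$ numbers. An algorithm with $O(NP)$ bits could do much more. It could keep an accurate copy of the matrix, compute exact posteriors from it, and use further passes to repair the rounding. One might expect a few such passes to reach the Bayes risk in the large-size limit.

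We prove that they do not. In the model of Section 2, no fixed number of bits per entry and no fixed number of passes suffices. For two parties that share the features, we determine the trade-off up to constant factors: an excess error $\varepsilon$ requires, and can be achieved with,
$$\text{messages}\times(1+\text{total bits per entry})\asymp\log(1/\varepsilon).$$
The matching algorithm is a version of AMP–BP that iterates on a quantized matrix and occasionally consults the exact one.

**Related work.** Detectability in the CSBM is studied in [2, 3]. Optimality of AMP is known among first-order methods [4], and streaming inference has been characterized among procedures that retain only marginals [5]. For general algorithms, [6, 7] prove one-pass memory lower bounds for the top eigenvector that are at most quadratic in the dimension. In distributed optimization, [8] bounds the number of rounds under a structural assumption, and treats unrestricted algorithms for one round of subquadratic communication. The bounds of [9] grow with the word length, but concern exact solutions of worst-case linear systems.

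The closest results we know in our memory regime are the preprints [10]. They bound the number of fresh noiseless regression samples needed by a learner whose memory is any constant times the squared dimension. They also use posterior replicas to bound the information in a message. We use replicas too, but our data are noisy and the same matrix is read repeatedly.

Our argument is a round elimination in the sense of [11]. Extracting many well-spread vectors from one side of a rectangle is familiar from the gap-Hamming problem [12]. The new ingredient is a list-decoding property, required at all scales at once, that survives a message of any constant number of bits per entry.

## 2 Setup

### 2.1 Contextual stochastic block model

The labels $u_1,\dots,u_N$ are independent uniform signs. Nodes $i,j$ are joined independently with probability $(d+\lambda\sqrt d\,u_iu_j)/N$. The features are
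$$B=\sqrt{\mu/N}\,vu^\top+Z\in\mathbb R^{P\times N},$$
where $v$ and $Z$ have independent standard Gaussian entries. Each node belongs to the training set $\Xi$ independently with probability $\rho$. We write $O$ for the graph together with $\Xi$ and its labels.

Throughout, $P$ is even, $N/P\to\alpha$, and the parameters
$$d,\mu,\alpha>0,\qquad |\lambda|<\sqrt d,\qquad 0<\rho<1$$
are fixed and known. The constants $c,C>0$ depend only on them and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $P_E$ for the projection on a subspace or coordinate set $E$.

### 2.2 Bayes-optimal estimation

Let $\bar u=\mathbb E[u\mid O,B]$. The *excess error* of an estimator $\hat u\in\mathbb R^N$ is
$$\varepsilon(\hat u)=\tfrac1N\mathbb E|\hat u-u|^2-\tfrac1N\mathbb E|\bar u-u|^2=\tfrac1N\mathbb E|\hat u-\bar u|^2 .$$
By Pinsker's inequality, predicted marginals with means $\hat u$ have excess cross-entropy at least $\varepsilon(\hat u)/2$ per node.

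For a classifier $e\in\{\pm1\}^N$, the loss in expected test overlap relative to $\operatorname{sign}\bar u$ is
$$\Delta(e)=\frac1{(1-\rho)N}\,\mathbb E\sum_{i\notin\Xi}\big(|\bar u_i|-e_i\bar u_i\big).$$
Since $\rho>0$, we do not maximize over a global flip.

**The Bayes risk.** An *observation of $u$ at snr $s$* is $\sqrt s\,u$ plus independent standard Gaussian noise. Consider a Poisson($d$) tree in which a child copies its parent's label with probability $(1+\lambda/\sqrt d)/2$. Each label is revealed with probability $\rho$ and is also observed at snr $s$. Let $F_\ell(s)$ be the second moment of the posterior mean of the root given the data up to depth $\ell$, and let $F=\lim_\ell F_\ell$. Consider the equations
$$r=\mu F(s),\qquad s=\frac\mu\alpha\,\frac r{1+r}.\tag{1}$$

**Proposition 1.** *System (1) has a unique positive solution $(r_*,s_*)$, and $\frac1N\mathbb E|\bar u-u|^2\to1-F(s_*)$. If $v,v'$ are independent posterior samples and $\mathcal J$ is the set of all rows or a fixed half of them, then $\frac\mu N\,v_{\mathcal J}\cdot v'_{\mathcal J}\to s_*|\mathcal J|/P$ in probability.*

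This statement is auxiliary. Appendix A derives it from the uniqueness theorem of [13] by the area argument of [14].

### 2.3 Passes and messages

All algorithms have free access to $O$ and to a common random string. Their computation is unrestricted.

A *$(K,b)$-algorithm* reads the rows of $B$ in order, $K$ times. It sees the current row exactly and keeps at most $bNP$ bits between rows. It is *write-once* if all but $o(NP)$ of these bits form a store that is frozen after the first pass.

In an *$(R,T)$-protocol*, party 1 holds the first half $Y_1$ of the rows and party 2 holds the second half $Y_2$. They send $R$ messages alternately, starting with party 1. The messages have prescribed lengths totalling at most $TNP$ bits. The last receiver produces the estimate.

The numbers $K,R\ge1$ and $b,T>0$ are arbitrary but fixed as $N\to\infty$.

## 3 A low-precision AMP–BP algorithm

Dithered quantization lets us store $B+\sigma Z'$, with $Z'$ an independent standard Gaussian matrix, using $\log_2(1/\sigma)+O(1)$ bits per entry. Put $\omega_1=1/(1+\sigma^2)$, $\omega_2=1-\omega_1$, and
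$$G_1=\sqrt{\omega_1}\,B+\sqrt{\omega_2}\,Z',\qquad G_2=\sqrt{\omega_2}\,B-\sqrt{\omega_1}\,Z'.\tag{2}$$
These are two feature matrices with the same $u,v$, with strengths $\omega_1\mu$ and $\omega_2\mu$, and with independent noises. The strong matrix $G_1$ is in memory. The weak matrix $G_2$ can be reconstructed row by row during a pass.

The algorithm maintains an observation of $u$ and one of $v$. A *$v$-step* on $G_j$ runs $\ell$ iterations of BP on the graph, with the observation of $u$ as external field, and multiplies the result by $G_j$. A *$u$-step* multiplies the observation of $v$ by $G_j^\top$. We replace the Onsager terms of [1] by an orthogonalization, specified in Appendix A.2.

> **Algorithm 1.**
>
> *First pass:* store $G_1$.
>
> *Each later pass:* make one $v$-step and one $u$-step on $G_2$.
>
> *After every pass:* alternate $v$-steps and $u$-steps on $G_1$ a large fixed number of times.
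>
> *Output:* the BP estimate of $u$.

For small $b$ we take $\omega_1=0$, store no matrix, and make the two steps on $B$ in every pass. The scheme is a statistical analogue of iterative refinement for linear systems [15].

**Theorem 1.** *In the model of Section 2.1, for all $K$ and $b$ there is a write-once $(K,b)$-algorithm with*
$$\limsup_N\varepsilon\le e^{-cK(1+b)}.$$
*For all $R$ and $T$ there is an $(R,T)$-protocol with $\limsup_N\varepsilon\le e^{-cR(1+T)}$.*

## 4 Comparison against arbitrary algorithms

### 4.1 Mean squared error

**Theorem 2.** *In the model of Section 2.1, every sequence of $(R,T)$-protocols satisfies*
$$\liminf_N\varepsilon\ge e^{-CR(1+T)}.$$
*Consequently every sequence of $(K,b)$-algorithms satisfies $\liminf_N\varepsilon\ge e^{-CK(1+Kb)}$. If they are write-once, then $\liminf_N\varepsilon\ge e^{-CK(1+b)}$.*

Thus Algorithm 1 has the optimal exponent, up to a constant factor, among protocols and among write-once algorithms. For unrestricted streaming algorithms there are two consequences:

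- Attaining the Bayes risk in a bounded number of passes requires $\omega(NP)$ bits.
- Geometric convergence in the number of passes cannot be improved on when $b=O(1/K)$.

**Idea of the proof.** On isolated unlabelled nodes, $\bar u$ satisfies the fixed-point equation of AMP–BP. A receiver who knows $\bar u$ precisely therefore knows part of $Y^\top Y\bar u$, where $Y$ is the sender's matrix.

Suppose the sender is still uncertain about $\bar u$ at scale $\delta$. Draw order $N$ inputs of the receiver that are compatible with what the sender knows. They produce vectors $\bar u$ spread at scale $\delta$ in order $N$ directions. If the same transcript gave precision $\delta'$ for all of them, it would determine order $N^2$ coefficients of $Y^\top Y$ to relative precision $\delta'/\delta$. This forces $\log(\delta/\delta')\le C(1+T)$.

To iterate, we must show that the receiver is in turn uncertain in many directions. Appendix C does this by working with lists of candidates.

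### 4.2 Test overlap

A classifier need not compute the marginals, so Theorem 2 does not directly bound the overlap. For one pass we can reduce one problem to the other.

**Theorem 3.** *In the model of Section 2.1, every sequence of $(1,b)$-algorithms that output a classifier satisfies $\liminf_N\Delta\ge e^{-C(1+b)}$.*

The exponent has the right order as $b$ grows. Indeed $\Delta(\operatorname{sign}\hat u)\le2\sqrt{\varepsilon(\hat u)}/(1-\rho)$, so Theorem 1 gives a classifier with $\limsup_N\Delta\le Ce^{-cb}$.

## 5 Conclusion

For a bounded number of passes, the $O(NP)$ real numbers stored by AMP–BP cannot be replaced by $O(NP)$ bits without a loss that persists as $N\to\infty$. Precision can be exchanged for rounds, and in the two-party model a simple variant of AMP–BP makes this exchange at the best rate, up to constants.

Three questions remain open. For memory rewritten at every pass, our exponents differ by a factor of up to $K$. The overlap bound is proved only for one pass. Finally, we treat streams of features, and the proof does not cover streams of nodes.

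## A Analysis of the algorithm

### A.1 SBM part

We use two known facts.

1. If each node of the tree is observed through a nontrivial binary-input symmetric channel, revealing the labels at depth $\ell$ does not change the limiting posterior of the root [13, Theorem 1]. By the local coupling of the graph with the tree ([16], [13, Section IV-E]), the minimal mean squared error per node, given $O$ and an observation at snr $s$, tends to $1-F(s)$.

2. The stringy tree lemma [13, Theorem 8]: a binary symmetric channel (BSC) followed by several independent symmetric channels is a degradation of the system in which each channel is preceded by its own copy of the BSC.

Clearly $F$ is nondecreasing, $F\ge\rho$ and $F(\infty)=1$. We also have
$$F(ts)\ge tF(s)\qquad(0\le t\le1).\tag{3}$$
To see this, approximate each Gaussian observation by $n$ BSCs of correlation $\sqrt{s/n}$. Put a BSC of correlation $\sqrt t$ before the root. This multiplies the second moment of the posterior mean by $t$. By the second fact, pushing this BSC down to every observation can only add information, and so can removing it from the revealed labels. Letting $n\to\infty$ gives $tF_\ell(s)\le F_\ell(ts)$, and (3) follows.

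In particular $F$ is continuous on $(0,\infty)$. Put $g(s)=\frac{\mu^2}{\alpha}\frac{F(s)}{1+\mu F(s)}$. The functions $F(s)/s$ and $1/(1+\mu F(s))$ are nonincreasing and cannot both be constant on an interval. Hence $g(s)/s$ is strictly decreasing.

For $h\ge0$, the equation $s=h+g(s)$ therefore has a unique positive solution $s(\mu,h)$. It is continuous and nondecreasing in both arguments, and iteration from $s=h$ converges to it.

### A.2 Gaussian mixture part

Allow an initial observation of $u$ at snr $h\ge0$. Start from $r_j=s_j=0$, and write $r=r_1+r_2$ and $s=h+s_1+s_2$. Associate to a $v$-step and a $u$-step on $G_j$ the respective updates
$$r_j\leftarrow\omega_j\mu F(s),\qquad s_j\leftarrow\omega_j\frac\mu\alpha\frac r{1+r}.\tag{4}$$

**Lemma 1.** *Fix a finite sequence of steps and $\eta>0$. For $\ell$ large, the steps can be implemented so that they produce, up to errors of norm $o_P(\sqrt N)$, observations of $v$ and $u$ at deterministic snrs at least $r-\eta$ and $s-\eta$.*

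*Proof.* We use Gaussian conditioning as in [17]. Write one of the matrices as $G=\sqrt{\nu/N}\,vu^\top+W$. Suppose that $G$ has been applied to orthonormal vectors spanning $E\subset\mathbb R^N$, and $G^\top$ to orthonormal vectors spanning $E'\subset\mathbb R^P$. Given $u,v,O$ and the past, $P_{E'^\perp}WP_{E^\perp}$ is a standard Gaussian matrix on these subspaces, independently for the two matrices.

In a $v$-step, let $a$ be the normalized component of the BP estimate orthogonal to $E$. Then
$$P_{E'^\perp}Ga+\sqrt{\nu/N}\,(u\cdot a)\,P_{E'}v=\sqrt{\nu/N}\,(u\cdot a)\,v+\zeta-P_{E'}\zeta,\tag{5}$$
where $\zeta$ is a fresh standard Gaussian vector and $|P_{E'}\zeta|=O_P(1)$. A $u$-step is symmetric, with the current observation of $v$ in place of the BP estimate.

By induction, each query vector multiplied by $\sqrt N$ is within $o_P(\sqrt N)$ of one of the following:

- a bounded local function of $O$, $u$ and the fresh noises;
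- a linear combination of $v$ and the fresh noises.

Here we use that depth-$\ell$ BP is bounded and continuous in the fields, and that neighbourhood sizes are tight. By the law of large numbers, the normalized inner products of the queries with each other and with $u,v$ have deterministic limits. We skip a step if the orthogonal component has limiting normalized norm zero.

The algorithm evaluates the left side of (5) with these limits in place of the unknown inner products. It obtains a new independent observation and merges it with the earlier ones by a weighted sum.

After a $v$-step, the total snr on $v$ obtained from $G$ is $\nu\lim|P_Eu|^2/N$. This is at least $\nu F_\ell$ evaluated at the current snr on $u$, since the BP estimate lies in $E$ up to $o_P(\sqrt N)$. Likewise a $u$-step gives total snr at least $(\nu/\alpha)\,r'/(1+r')$, where $r'$ is the current snr on $v$. Now let $\ell\to\infty$, using monotonicity and continuity. ∎

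The left side of (5) is $Ga$ plus a vector known before the pass. One pass can accumulate $Ga$, $G^\top Ga$, and $G^\top$ applied to known vectors. It therefore suffices for a $v$-step followed by a $u$-step.

Only a bounded number of vectors are kept. With high probability all operations have at most polylogarithmic Lipschitz constants near the values encountered. Rounding to $O(\log N)$ bits per coordinate thus leaves the limits unchanged.

### A.3 Proof of Proposition 1

Let $M_N(\mu,h)$ be the minimal mean squared error per entry of $u$, given $O$, $B$ and an observation at snr $h$. Let $M'_N(\mu)$ be that of $vu^\top$, given $O$ and $B$. Write $m_u=F(s(\mu,h))$ and $m_v=\mu m_u/(1+\mu m_u)$. Lemma 1, with a single matrix, gives
$$\limsup M_N\le1-m_u,\qquad\limsup M'_N\le1-m_um_v,\tag{6}$$
the second bound being taken at $h=0$.

The I-MMSE formula [18] and $I(v;B\mid u)=\frac P2\log(1+\mu)$ give two expressions for $H(u\mid O)/N$:
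$$\frac12\int_0^\infty\! M_N(0,h)\,dh=\frac P{2N}\int_0^\mu\!\Big(M'_N(t)-\frac1{1+t}\Big)dt+\frac12\int_0^\infty\! M_N(\mu,h)\,dh.\tag{7}$$
Since $M_N\le Ce^{-h/2}$, the left side tends to $\frac12\int_0^\infty(1-F(s))\,ds$.

Substituting the bounds (6) on the right gives exactly this value. To check it, put $\psi(x)=\frac12(x-\log(1+x))$ and
$$\Theta=\frac{\psi(\mu)-\psi(\mu m_u)}\alpha-\frac\mu{2\alpha}(1-m_u)m_v .$$
Follow the path that first raises the signal strength from $0$ to $\mu$, and then $h$ from $0$ to $\infty$. Along it $s=h+\mu m_v/\alpha$ runs continuously from $0$ to $\infty$. In the Stieltjes sense,
$$d\Theta=\frac1{2\alpha}\Big(1-m_um_v-\frac1{1+\mu}\Big)d\mu+\frac{1-m_u}2\,dh-\frac{1-F(s)}2\,ds .$$
As $\Theta$ vanishes at both ends, the claim follows.

Hence both errors converge in $L^1$ along the path to their bounds. They are monotone, the bounds are continuous, and $\mu$ is arbitrary, so the convergence is pointwise. At $h=0$ we use (6) and $M_N(\mu,0)\ge M_N(\mu,h)$.

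It remains to prove the overlap statement. Let $\Sigma=\operatorname{Cov}(u\mid O,B)$. Using the extra observation linearly along the top eigenvector of $\Sigma$ shows that
$$M_N(\mu,0)-M_N(\mu,h)\ge(\mathbb E\|\Sigma\|-1/h)/N.$$
Continuity at $h=0$ gives $\mathbb E\|\Sigma\|=o(N)$.

The estimates of Lemma 1 approach the Bayes risk, so they approximate $\bar u$ in $L^2$. Thus $|\bar u|^2/N\to m_u$ in probability, and $u\cdot u'/N\to m_u$ for independent posterior samples. Put $\bar v=\mathbb E[v\mid O,B]$. Since $1-M'_N=\mathbb E[(u\cdot u')(v\cdot v')]/(NP)$, we get $\mathbb E|\bar v|^2/P\to m_v$. The linear estimates of $v$ from Lemma 1 therefore approximate $\bar v$, and $|\bar v_{\mathcal J}|^2/|\mathcal J|\to m_v$ in probability.

Finally,
$$v\mid u,O,B\ \sim\ \mathcal N\Big(\frac{\sqrt{\mu/N}}{1+\mu}Bu,\ \frac{\mathrm{Id}}{1+\mu}\Big).\tag{8}$$
So the posterior covariance of $v$ also has operator norm $o_P(N)$, and $v_{\mathcal J}\cdot v'_{\mathcal J}=|\bar v_{\mathcal J}|^2+o_P(N)$. ∎

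### A.4 Proof of Theorem 1

*Storage.* We use the Gaussian dithered quantizer of [19]. For each entry take, from the common randomness, $\chi\sim\chi_3$ and $\theta$ uniform on $[-\frac12,\frac12]$. Store the integer $n$ nearest to $B_{\beta i}/(2\sigma\chi)+\theta$. Then $2\sigma\chi(n-\theta)-B_{\beta i}$ is $\sigma\chi$ times an independent uniform variable on $[-1,1]$. It is therefore $\mathcal N(0,\sigma^2)$ and independent of $B$.

For $\sigma\le1$, write the sign of $n$, its lowest $\lceil\log_2(1/\sigma)\rceil$ bits in binary, and the rest in unary. This takes at most $\log_2(1/\sigma)+4+|B_{\beta i}|/(2\chi)$ bits. With high probability the average is below $\log_2(1/\sigma)+5$; otherwise we output zero. For $b\ge6$ we may thus take $\sigma=2^{6-b}$.

*Contraction.* Take $h=0$ in (4). All four variables are nondecreasing, with $r_j\le\omega_jr_*$ and $s_j\le\omega_js_*$. Put $e_r=1-r/r_*$, $e_s=1-s/s_*$ and $\gamma=1/(1+\mu\rho/2)$. By (3), and whenever $r\ge\mu\rho/2$,
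$$1-\frac{F(s)}{F(s_*)}\le e_s,\qquad1-\frac{r/(1+r)}{r_*/(1+r_*)}=\frac{e_r}{1+r}\le\gamma e_r .$$
If $\omega_1=0$, this gives $e_s\le\gamma^K$ after $K$ passes.

Suppose instead that $\sigma\le1$, so $\omega_1\ge\frac12$. Let $e^\circ$ be the larger of $1-r_2/(\omega_2r_*)$ and $1-s_2/(\omega_2s_*)$. Initially $e^\circ=1$. In the limit of many steps on $G_1$,
$$e_r\le e_s+\omega_2e^\circ,\qquad e_s\le\gamma e_r+\omega_2e^\circ .$$
Both are then at most $2\omega_2e^\circ/(1-\gamma)$, and the next pass reduces $e^\circ$ to at most this value. Since $\omega_2\le\sigma^2$, we obtain $e_s\le(C4^{-b})^K$ after $K$ passes.

By Lemma 1 and Proposition 1, the limiting excess error is at most $F(s_*)-F(s)\le e_s$, plus an arbitrarily small constant. We use the second bound for large $b$ and the first otherwise.

For a protocol, party 1 sends its quantized half with $b=T$, and party 2 runs the algorithm. Each later pass costs two messages of $O(N\log N)$ bits. Thus $R$ messages simulate $\lceil R/2\rceil$ passes. If $R$ is even, the last message forwards the answer. ∎

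## B The fixed-point equation of the posterior mean

We begin with a cavity computation of the standard kind [20]. Fix a node $i$ and condition on $i\notin\Xi$. Let $\mathcal J$ be all rows or the second half. Put
$$f=|\mathcal J|/P,\qquad y=(B_{\beta i})_{\beta\in\mathcal J},\qquad w=\sqrt{\mu/N}\,v_{\mathcal J}.$$
Let $\langle\cdot\rangle$ denote the posterior given all data except $y$. Set $\bar w=\langle w\rangle$ and
$$H_i=\operatorname{artanh}\langle u_i\rangle+y\cdot\bar w.$$

**Lemma 2.** *The variable $H_i$ is tight and $|\bar w|^2\to fs_*$ in probability. Moreover,*
$$\bar u_i=\tanh H_i+o_P(1),\qquad y\cdot\mathbb E[w\mid O,B]=y\cdot\bar w+f(\mu/\alpha-s_*)\bar u_i+o_P(1).$$

*Proof.* Adding $y$ reweights the posterior by $\Lambda=e^{u_iy\cdot w-|w|^2/2}$. The law of the data and two cavity samples has density $\langle\Lambda\rangle^2/(\Lambda\Lambda')$ relative to the law of the data and two full posterior samples.

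This density is tight under the former law. Indeed, $\log\Lambda$ is tight for a cavity sample and for the true signal, and $\langle\Lambda\rangle/\Lambda(\text{true signal})$ has mean one. Proposition 1 therefore transfers to the cavity posterior. Thus $w\cdot w'$, $w\cdot\bar w$ and $|\bar w|^2$ tend to $fs_*$, while $|w|^2\to f\mu/\alpha$. Each fixed exponential moment of $|w|^2$ is bounded for large $N$.

For $\tau=\pm1$ put
$$A_\tau(t)=\big\langle1_{u_i=\tau}\big(e^{ty\cdot w-t^2|w|^2/2}-e^{ty\cdot\bar w-t^2|\bar w|^2/2}\big)\big\rangle .$$
If $y$ is replaced by an independent standard Gaussian vector, then
$$\mathbb E_yA_\tau(t)A_\tau(t')=\big\langle1_{u_i=u_i'=\tau}\big(e^{tt'w\cdot w'}-e^{tt'w\cdot\bar w}-e^{tt'w'\cdot\bar w}+e^{tt'|\bar w|^2}\big)\big\rangle .$$
This expression and its mixed derivative in $t,t'$ tend to zero in $L^1$. So $A_\tau(\tau)$ and $A'_\tau(\tau)$ tend to zero in probability. The same holds for the true $y$, whose density $\langle\Lambda\rangle$ has bounded second moment.

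Bayes' rule and the statement for $A_\tau$ give the formula for $\bar u_i$. The statement for $A'_\tau$ gives
$$\mathbb E[\,y\cdot w-u_i|w|^2\mid O,B]=y\cdot\bar w-fs_*\tanh H_i+o_P(1),$$
which yields the second formula.

Finally, $|\operatorname{artanh}|$ is convex. Hence $\mathbb E|\operatorname{artanh}\langle u_i\rangle|$ is bounded by its value when $B$, $v$ and all other labels are given. That value is $O(1)$ because $|\lambda|<\sqrt d$. So $H_i$ is tight. ∎

From now on put
$$x=\bar u/\sqrt N,\qquad J_j=Y_j^\top Y_j/N,\qquad k=\lfloor\kappa N\rfloor,\qquad\kappa=\min\Big\{\frac1{7\alpha},\frac{(1-\rho)e^{-d}}4\Big\}.$$

**Lemma 3.** *There is a deterministic $C$-Lipschitz map $\Phi:\mathbb R^N\to\mathbb R^N$ with the following property. For each fixed $\xi>0$, with probability tending to one, $\|B\|\le C\sqrt N$, $|x|^2\ge\rho/2$, and some set $I$ of $2k$ nodes satisfies*
$$\big|P_I\big((J_1+J_2)x-\Phi(x)\big)\big|\le\xi.\tag{9}$$
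*The constant $C$ does not depend on $\xi$.*

We call such an input *$\xi$-good*.

*Proof.* The bound on $\|B\|$ is standard, and the revealed labels give the bound on $|x|$.

Apply Lemma 2 with all rows to an isolated unlabelled node. Without its features, its log-odds given the other labels are $O(|\sum_{j\ne i}u_j|/N)$. Hence $\langle u_i\rangle\to0$. Using (8), we obtain
$$(B^\top B\bar u/N)_i=\varphi(\bar u_i)+o_P(1),\qquad\varphi(t)=\tfrac{1+\mu}\mu\big(\operatorname{artanh}t+(\mu/\alpha-s_*)t\big).$$
There are $(1-\rho)e^{-d}N+o_P(N)$ such nodes, and the error exceeds $\min(\xi,1)$ on only $o_P(N)$ of them.

Since $|B^\top B\bar u/N|^2\le CN$, at most $k$ coordinates of this vector exceed a suitable constant in absolute value. At least $2k$ of the nodes therefore have error at most $\xi$ and $|\bar u_i|\le t_0$, for a constant $t_0<1$. Let $\tilde\varphi$ be a Lipschitz extension of $\varphi|_{[-t_0,t_0]}$, and take $\Phi(x)_i=\tilde\varphi(\sqrt Nx_i)/\sqrt N$. ∎

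## C Proof of Theorem 2

By fixing the best random string we may assume that the protocol is deterministic. A party's *view* consists of $O$, its own matrix and the transcript so far.

**Definition.** Let $D\ge0$. The vector $x$ is *$D$-hidden* from a view $\mathcal V$ if the following holds for every fixed integer $l\ge D$. For any list $\mathcal L$ of at most $e^{k(l-D)}$ points, computed from $\mathcal V$ and independent randomness,
$$\mathbb P\big(\operatorname{dist}(x,\mathcal L)\le e^{-l}\big)\to0 .$$

No constant below depends on $D$, $T$, or the scales $l$ and $L$.

### C.1 Small-ball estimate

**Lemma 4.** *Let $Y$ be a standard Gaussian $\frac P2\times N$ matrix and $J=Y^\top Y/N$. Fix $t\le k$ linearly independent vectors $y^a$, vectors $z^a$, and sets $I_a$ of $2k$ nodes. Then*
$$\mathbb P\big(|P_{I_a}(Jy^a-z^a)|\le\xi\ \text{ for all }a\big)\le\Big(\frac{(C\xi)^t}{\operatorname{vol}(y^1,\dots,y^t)}\Big)^k,$$
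*where $\operatorname{vol}$ is the volume of the parallelepiped spanned.*

*Proof.* Apply Gram–Schmidt to the $y^a$, with successive distances $\delta_a$, and complete the result to an orthonormal basis $e_1,\dots,e_N$. In this basis, the Bartlett decomposition gives $NJ=U^\top U$. Here $U$ is upper triangular with independent entries, $U_{aa}\sim\chi_{P/2-a+1}$, and $U_{aj}\sim\mathcal N(0,1)$ for $j>a$.

The vector $Jy^a$ depends only on the first $a$ rows of $U$. Choose a $k$-dimensional subspace of $\mathbb R^{I_a}$ orthogonal to $e_1,\dots,e_a$. Given the earlier rows and $U_{aa}$, the projection of $Jy^a$ on this subspace is a fixed vector plus $\delta_aU_{aa}/N$ times a standard Gaussian vector. So the $a$-th event has conditional probability at most
$$\big(C\xi N/(\delta_aU_{aa}\sqrt k)\big)^k.$$
Since $P/2\ge3k$, we have $\mathbb EU_{aa}^{-k}\le(C/k)^{k/2}$. Given the earlier rows, the probability is thus at most $(C\xi/\delta_a)^k$. Multiply these bounds. ∎

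Given $u$, each half $Y$ has density at most $e^{\|Y\|^2/2}$ relative to the standard Gaussian law. On $\{\|Y\|\le C\sqrt N\}$, Lemma 4 therefore holds under any mixture over $u$, with an extra factor $e^{CN}$.

**Lemma 5.** *Before any message, $x$ is $C$-hidden from party 1.*

*Proof.* Let $\xi=e^{-l}$, with $l\ge D$ and $D$ a large constant. Suppose the input is $\xi$-good and a list point $y$ is within $\xi$ of $x$. Then $|y|\ge\sqrt\rho/2$, and (9) gives
$$|P_I(J_2y-z)|\le C\xi,\qquad z=\Phi(y)-J_1y .$$
Given party 1's view, the pairs $(y,z)$ are fixed and the law of $Y_2$ is a mixture over $u$. Apply Lemma 4 with $t=1$ and sum over $y$ and $I$. The probability is at most $e^{k(l-D)}2^Ne^{CN}(C\xi)^k$, which tends to zero for $D$ large. ∎

### C.2 Replicas of a hidden vector span a large volume

For a matrix $X$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put
$$V_l(X)=\sum_{a\le k}\log_+(e^l\sigma_a).$$

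**Lemma 6.** *Let $x$ be $D$-hidden from $\mathcal V$, and fix $p>0$ and an integer $L\ge D$. Given $\mathcal V$, draw $x^1,\dots,x^{4k}$ independently from a law whose density relative to that of $x$ is at most $1/p$. Let $X$ have these columns. Then, with probability tending to one,*
$$V_L(X)\ge k(L-D-C_0),$$
*where $C_0$ depends only on $\kappa$.*

*Proof.* For each index $a$ and each integer $l\in[D,L]$ define
$$M_{a,l}=e^{-2l}\,\mathrm{Id}+\sum_{j\ne a}x^j(x^j)^\top,\qquad\mathcal E_{a,l}=\{z:z^\top M_{a,l}^{-1}z\le3\}.$$
This ellipsoid contains the ball of radius $e^{-l}$. By comparison of volumes, it can be covered by $6^N\det(e^{2l}M_{a,l})^{1/2}$ such balls. Call $(a,l)$ a *hit* if this number is at most $e^{k(l-D)}$ and $x^a\in\mathcal E_{a,l}$.

The ellipsoid is built from $\mathcal V$ and randomness independent of $x^a$. Since $x$ is hidden, each pair is a hit with probability $o(1)$, uniformly in $a$ by symmetry. The expected number of hits is $o(k)$. It suffices to show that $V_L(X)<k(L-D-C_0)$ forces at least $2k/3$ hits.

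Assume this inequality. Let $l$ be the largest integer at most $L$ with $e^{-l}\ge\sigma_k$. If $l<L$, then $\sigma_a>e^{-l-1}$ for all $a\le k$, so $V_L\ge V_l+k(L-l-1)$. In either case,
$$0\le V_l(X)<k(l-D-C_0+1).$$
In particular $l\ge D$ when $C_0\ge1$. For $C_0$ large, every $a$ satisfies
$$6^N\det(e^{2l}M_{a,l})^{1/2}\le6^N4^ke^{V_l(X)}\le e^{k(l-D)} .$$

The leverage scores $(x^a)^\top(e^{-2l}\mathrm{Id}+XX^\top)^{-1}x^a$ sum to
$$\sum_{a\le4k}\frac{\sigma_a^2}{\sigma_a^2+e^{-2l}}\le k+\frac{3k}2 .$$
Hence at least $2k/3$ of them are at most $3/4$. For those indices, the Sherman–Morrison formula gives $x^a\in\mathcal E_{a,l}$. ∎

### C.3 One message

**Lemma 7.** *In an $(R,T)$-protocol, suppose that $x$ is $D$-hidden from the sender of a message. After the message, $x$ is $D'$-hidden from the receiver, with $D'=D+C_1(1+T)$ for a constant $C_1$.*

*Proof.* Let $Y$ be the sender's matrix and $Y'$ the receiver's, with normalized Gram matrices $J$ and $J'$. Let $\Pi$ be the transcript including the new message. Then $x$ is $D$-hidden from $\mathcal V=(O,Y,\Pi)$.

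Suppose the conclusion fails. There are then an integer $L\ge D'$, a number $p>0$, and lists $\mathcal L(O,Y',\Pi)$ of size at most $e^{k(L-D')}$ that come within $\xi=e^{-L}$ of $x$ with probability at least $3p$, along a subsequence. We may take the lists deterministic. Call an input *successful* if it is $\xi$-good and the list comes within $\xi$ of $x$. For large $N$, success has probability at least $2p$.

Given $\mathcal V$, draw $4k$ independent copies $(u^a,Y'^a)$ of $(u,Y')$. Let $x^a$ be the normalized posterior mean for the input $(O,Y,Y'^a)$, and let $X$ have these columns. Define
$$\mathcal F=\{\text{all }4k\text{ inputs are successful and }V_L(X)\ge k(L-D-C_0)\}.$$
We bound $\mathbb P(\mathcal F)$ in two incompatible ways.

*Lower bound.* With probability at least $p$, the conditional probability of success given $\mathcal V$ is at least $p$. For such $\mathcal V$, conditioning on success multiplies densities by at most $1/p$. Apply Lemma 6 with this conditioned law, and with the unconditioned law for the other $\mathcal V$. We get
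$$\mathbb P(\mathcal F)\ge(p-o(1))\,p^{4k}.\tag{10}$$

*Decoupling.* Fix $O$. The inputs that produce a transcript $\pi$ form a rectangle $\mathcal A_\pi\times\mathcal B_\pi$, and the two matrices are independent given $u$. Hence, given $Y$, $\pi$ and the $u^a$, the matrices $Y'^a$ are independent with laws
$$\mathbb P(\,\cdot\mid u=u^a,\ Y'\in\mathcal B_\pi).$$
These laws do not involve $Y$.

Bound the conditional probabilities of $\pi$ and of the $u^a$ by one. Then $\mathbb P(\mathcal F\mid O)$ is at most a sum of $2^{TNP+4kN}$ terms. Each term is the probability of $\mathcal F$ in an experiment where $\pi$ is fixed and $Y\sim\mathbb P(\cdot\mid O)$ is independent of all the $Y'^a$. Consider one such experiment and condition on the $Y'^a$. This fixes the $4k$ lists.

*Upper bound.* On $\mathcal F$, choose $y^a$ in the $a$-th list within $\xi$ of $x^a$. This changes $X$ by at most $2\sqrt k\,\xi$ in Frobenius norm. By Mirsky's inequality, and since $\log_+$ is 1-Lipschitz, $V_L$ changes by at most $2k$.

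Let $t\le k$ be the number of nonzero terms in $V_L$ for the perturbed matrix. The squared product of its top $t$ singular values is at most the sum of the squared volumes of its $t$-subsets of columns, by the Cauchy–Binet formula. So some set $S$ of $t$ indices satisfies
$$\operatorname{vol}(y^a:a\in S)\ge\xi^{t}e^{k(L-D-C)}.\tag{11}$$
For each $a\in S$, goodness gives a set $I_a$ of $2k$ nodes with
$$|P_{I_a}(Jy^a-z^a)|\le C\xi,\qquad z^a=\Phi(y^a)-J'^ay^a.\tag{12}$$
For a given list point $y^a$, the vector $z^a$ does not depend on $Y$.

There are at most $2^{4k}\big(2^Ne^{k(L-D')}\big)^k$ choices of $S$, the sets $I_a$ and the list points. For each choice satisfying (11), Lemma 4 bounds the probability of (12), together with $\|Y\|\le C\sqrt N$, by $e^{CN^2-k^2(L-D)}$. The dependence on $L$ cancels, and
$$\mathbb P(\mathcal F)\le\exp\big(TNP\log2+CN^2-k^2(D'-D)\big).$$
For $C_1$ large this is at most $e^{-N^2}$, contradicting (10). ∎

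### C.4 End of the proof

By Lemmas 5 and 7, $x$ is $D$-hidden from the last receiver with $D\le CR(1+T)$. Take $l=\lceil D\rceil$ and the one-point list $\{\hat u/\sqrt N\}$. Then $|\hat u-\bar u|^2/N>e^{-2l}$ with probability tending to one. This proves the bound for protocols.

A $(K,b)$-algorithm yields a protocol in which the memory is handed over after each half of the rows. It has $R=2K-1$ and $T=(2K-1)b$. For a write-once algorithm only the first two messages need to carry the store, so $T=2b+1$ suffices. ∎

## D Proof of Theorem 3

Fix the random string. Let $\Pi$ be the memory after $Y_1$ has been read, so that the output $e$ is a function of $(O,\Pi,Y_2)$. By Lemmas 5 and 7, $x$ is $D$-hidden from this view with $D=C(1+b)$. Suppose that $\Delta(e)\le\eta$ along a subsequence, for a small fixed $\eta>0$. We build a short list that comes close to $x$.

Draw a conditionally independent copy $\tilde Y_1$ of $Y_1$ given $(O,u,\Pi)$. The input $(O,\tilde Y_1,Y_2)$ has the same law as the original and produces the same output. Let $\tilde u$ be its posterior mean. For an unlabelled node $i$, let $H_i$ and $\tilde H_i$ be the fields of Lemma 2 for the two inputs, with $\mathcal J$ the second half of the rows.

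Condition on $O,u,v,Y_1,\tilde Y_1$ and all of $Y_2$ except column $i$. Then $(H_i,\tilde H_i)$ is Gaussian, and both variances tend to $s_*/2$. In particular $\mathbb P(|H_i|\le\sqrt\eta)\le C\sqrt\eta+o(1)$. The assumption on $\Delta$ gives $\mathbb E|\bar u_i|1_{e_i\bar u_i<0}\le\eta/2$. Together with Lemma 2, these bounds show that $e_i\ne\operatorname{sign}H_i$ with probability at most $C\sqrt\eta$ for large $N$. The same holds for $\tilde H_i$, so
$$\mathbb P(\operatorname{sign}H_i\ne\operatorname{sign}\tilde H_i)\le C\sqrt\eta.\tag{13}$$

We use an elementary fact. Let $(H,\tilde H)$ be Gaussian with unit variances, means $a,\tilde a$ with $|a|\le M$, and correlation $\cos\vartheta$, where $0\le\vartheta\le\pi$. If their signs differ with probability $q$, then
$$\mathbb E\min(1,|H-\tilde H|)\le C_Mq.\tag{14}$$
It suffices to consider small $q$. The probabilities that $H$ and $\tilde H$ are positive differ by at most $q$, so $|a-\tilde a|\le C_Mq$. After replacing $\tilde a$ by $a$, the signs differ with probability at most $2q$. This probability equals $\frac1\pi\int_0^\vartheta e^{-a^2/(1+\cos t)}\,dt$. Hence $\vartheta\le C_Mq$, and (14) follows.

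The conditional mean of $H_i$ is tight by Lemma 2. Choose $M$, depending only on the model, so that the standardized mean exceeds $M$ in absolute value with probability at most $\kappa/20$. Then (13), (14) and Markov's inequality give, for $\delta=C\sqrt\eta$ and large $N$,
$$\mathbb P(|\bar u_i-\tilde u_i|>\delta)\le\kappa/8 .$$
The two vectors agree on $\Xi$. So with probability at least $1/2$, they differ by more than $\delta$ on at most $k/2$ coordinates.

The list is built from $(O,\Pi,Y_2)$ as follows. For each possible value of $u$, sample $\tilde Y_1$ and compute $\tilde u$. Replace up to $k/2$ of its coordinates, in all possible ways, by points of a $\delta$-grid of $[-1,1]$. Divide by $\sqrt N$.

This list has at most $4^N(3/\delta)^{k/2}$ points, and it comes within $\delta$ of $x$ with probability at least $1/2$. Put $l=\lfloor\log(1/\delta)\rfloor$. The size is at most $e^{CN+kl/2}$, which is at most $e^{k(l-D)}$ once $l\ge2D+C$. Since $x$ is $D$-hidden, we must have $l<2D+C$. Therefore $\eta\ge e^{-C(1+b)}$. ∎
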